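# WHICH EVENT QUEUES CAN BE FORECAST? A COMPLEXITY DICHOTOMY FOR ZERO-SHOT PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event foundation models are trained to imitate the Bayes predictor of a simulator, and recent simulators let each event place hidden consequences in a queue. That predictor sums over every attribution of the observed events to their causes, so it need not be efficiently computable. We determine exactly which trigger laws keep it computable. Let a trigger create a random vector of consequences with an arbitrary joint law, and let source rates be unknown. If the law is *dually Lorentzian*, an explicit condition on its probabilities, then the likelihood and the next-event forecast have a fully polynomial randomized approximation scheme, however many workflows overlap. For every other law, it is NP-hard to tell whether the next mark has probability near zero or near one, and timing is equally hard. For one kind of consequence, the condition is log-concavity. For two optional consequences, it says that their odds ratio is at most two. When the world is known, the same boundary holds for every law whose tail is not superexponential. It can fail for bounded laws, where zero-shot forecasting may be NP-hard although oracle forecasting takes polynomial time.

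## 1 INTRODUCTION

A zero-shot event forecaster reads one history from an unfamiliar process and predicts what happens next, and when. EventFM (Anonymous, 2026) learns this task from EventSS, a simulator in which events create, cancel and reschedule individual pending opportunities. Its theory bounds the excess risk of the Bayes predictor and transfers the bound to the network by assuming that the model class contains that predictor.

This assumption leaves a computational question open. Queues are attractive because they link each consequence to a particular trigger, but those links are unobserved. Even an oracle that knows the world must filter a hidden queue (Anonymous, 2026, Remark 2). Poisson creation gives a Hawkes process, whose likelihood is explicit. One-to-one creation already gives a permanent. A designer who wants richer mechanisms needs to know which ones leave a target that an efficient forecaster can approximate.

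We answer this question for all joint creation laws. (1) We give a polynomial-time forecaster for worlds built from **dually Lorentzian** laws. (2) We prove that **every other law** makes Bayesian forecasting NP-hard. (3) We show that the same boundary governs the **oracle** unless tails are superexponential, and we exhibit bounded laws that separate oracle forecasting from zero-shot forecasting.

## 2 BACKGROUND AND RELATED WORK

**Tractable event likelihoods.** Linear Hawkes processes have explicit intensities (Hawkes, 1971). One-to-one attribution reduces to the permanent, which can be approximated in polynomial time (Jerrum et al., 2004). Related chains solve data association problems (Oh et al., 2009). Sontag & Roy (2011) study the complexity of attribution under unknown mixture weights in topic models. These works treat particular creation laws.

**Approximate counting.** Holant problems with log-concave signatures have been studied by Chen & Gu (2024) and Chen et al. (2026). A trigger with count law $q$ has signature $d!\,q(d)$, which is log-convex for a geometric law, so our tractable class extends beyond that setting. Approximation schemes are now known for common bases of two matroids (OpenAI, 2026a; Chen & Liu, 2026) and perfect matchings in general graphs (OpenAI, 2026b).

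Our algorithm uses the annealed defect weights of Jerrum et al. (2004). Its analysis follows the approach developed for common bases, in which a signature condition controls flows built by exposing coordinates. We claim no priority for that method and prove the version we need in full. Our contribution is to show that it applies to hidden queues and that its range coincides with the tractable creation laws.

**Lorentzian polynomials.** Brändén & Huh (2020) developed Lorentzian polynomials. Ross et al. (2023) introduced their duals and showed that these are the constant-coefficient differential operators preserving the Lorentzian property. Proposition 1 is an inhomogeneous form of that characterization. Chen & Wang (2026) use a related homogenization for ultra-log-concave measures.

## 3 FORECASTING IN QUEUE WORLDS

### 3.1 Model

A history $H=((\tau_j,\kappa_j))_{j=1}^m$ lists the times and marks observed on $[0,t]$.

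**Definition 1 (Queue world).** *A queue world is a nonexplosive marked point process generated by sources and channels. Each source or channel $i$ has a nonnegative function $a_i(t,\kappa)$ of the history before $t$. Put $\beta_i(t)=\sum_\kappa\int_0^t a_i(u,\kappa)\,du$.*

*(i) Source $i$ emits events at rate $\theta_i a_i(t,\kappa)$. We call $a_i$ its shape. The amplitude $\theta_i$ equals one for a known source. For unknown sources, the amplitudes are independent $\mathrm{Exp}(1)$ variables.*

*(ii) At time zero and at each event, the history determines finitely many new batches. A batch $B$ has $r$ channels and a creation law $q_B$ on $\mathbb N^r$. It independently draws a hidden vector $N\sim q_B$ and places $N_i$ opportunities in channel $i$.*

*(iii) Each opportunity fires at most once. Until then, it fires with mark $\kappa$ at rate $a_i(t,\kappa)/(1-\beta_i(t))$. Here $\beta_i\le1$, and $a_i$ vanishes before the batch opens.*

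For a channel, $a_i$ is the firing density of one opportunity. Cancellation and rescheduling are included when they depend only on the observed history and the opportunity's private randomness, and the firing time has a density. A cancelled opportunity is one that never fires. Since shapes may depend on the history, unknown sources also represent unknown coefficients of Hawkes kernels.

Let $I$ index the sources and channels, and let $G_B(z)=\sum_d q_B(d)z^d$. Set $A_{ij}=a_i(\tau_j,\kappa_j)$ and $\beta_i=\beta_i(t)$, and define
$$F(z)=\prod_B G_B(\mathbf 1-\beta_B+z_B)\prod_{i\text{ known}}e^{z_i-\beta_i}\prod_{i\text{ unknown}}\frac1{1+\beta_i-z_i}.\tag{1}$$
Writing $\partial_v$ for a directional derivative, define the symmetric multilinear form
$$W(v_1,\dots,v_m)=\partial_{v_1}\cdots\partial_{v_m}F(0).$$
An *attribution* $x\in I^m$ names the emitter of each event. We abbreviate $W(e_{x_1},\dots,e_{x_m})$ to $W(x)$.

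**Lemma 1 (Likelihood).** *The joint density of $H$ and $x$ is $W(x)\prod_jA_{x_jj}$. Hence the likelihood is $L_t(H)=W(A_{\cdot1},\dots,A_{\cdot m})$.*

The Bayes next-event density at $(t',\kappa)$ is $L_{t'}(H\cup\{(t',\kappa)\})/L_t(H)$. The probability of no event before $t'$ is $L_{t'}(H)/L_t(H)$.

**Computational conventions.** A family of instances is *accessible* if:

- batches have a bounded number of channels, and $I$ and its division into batches can be listed in polynomial time;
- the entries of $A$, and the Taylor coefficients through order $m$ of each factor in (1), can be computed to $b$ significant bits in time polynomial in the instance size and $b$;
- the nonzero numbers among these have polynomially bounded logarithms.

An FPRAS achieves relative error $\varepsilon$ with probability $1-\delta$ in time polynomial in the size, $1/\varepsilon$ and $\log(1/\delta)$. Hardness is under Turing reductions, so a randomized polynomial-time algorithm for a hard task would imply $\mathrm{NP}=\mathrm{RP}$.

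### 3.2 Dually Lorentzian creation laws

A set of integer vectors is *M-convex* if, whenever $d,d'$ belong to it and $d_a>d'_a$, some $b$ with $d_b<d'_b$ has both $d-e_a+e_b$ and $d'+e_a-e_b$ in the set. A set $S\subseteq\mathbb N^r$ is *M$^\natural$-convex* if $\{(d,-|d|):d\in S\}$ is M-convex, where $|d|=\sum_i d_i$.

**Definition 2.** *Extend $q:\mathbb N^r\to[0,\infty)$ by zero and put $e_0=0$. We call $q$ dually Lorentzian if its support is M$^\natural$-convex and, for every $d\in\mathbb N^r$, the matrix*
$$Q_d=\big(q(d-e_a-e_b)\big)_{0\le a,b\le r}$$
*has at most one positive eigenvalue.*

**Proposition 1 (Characterization).** *A nonzero array $q$ with generating series $G$ is dually Lorentzian if and only if, for all $\ell$ and all nonnegative vectors $v_1,\dots,v_\ell$, the polynomial*
$$\Psi(x)=\Big[\prod_{j=1}^{\ell}(x_j+\partial_{v_j})\Big]G(0)\tag{2}$$
*is zero or log-concave on $(0,\infty)^\ell$. The class is closed under products in disjoint variables.*

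The polynomial $\Psi$ is the likelihood factor for $\ell$ events shared between one completed batch and a background with rates $x_j$. Thus the condition says that this likelihood is always log-concave in the background.

### 3.3 Main results

**Theorem 1 (Dichotomy).**

*(a) On accessible instances whose creation laws are all dually Lorentzian, the likelihood has an FPRAS. For histories of positive likelihood, so do the next-event density and survival function, and the posterior attribution can be sampled within total variation $\varepsilon$ in time polynomial in the size and $1/\varepsilon$.*

*(b) Fix any creation law $q$ that is not dually Lorentzian, and any $\varepsilon>0$. It is NP-hard to estimate the next-mark probabilities within additive error $1/2-\varepsilon$. The same holds for the probability that the next event occurs within one time unit.*

*Part (b) needs only two marks. Each event of the first mark opens one batch with law $q$ and fixed delay densities. The input consists of the history and the source shapes, which are rational step functions.*

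**Theorem 2 (Known worlds).** *Suppose all sources are known.*

*(a) Let $q$ fail to be dually Lorentzian, and suppose $\limsup_d \Pr_q(|N|=d)^{1/d}>0$. For some $c>0$, approximating the next-event density within a factor $1+c$ is NP-hard in worlds where every batch has law $q$ and the functions $a_i$ are step functions given as input.*

*(b) Suppose every batch has a positive law on $\{0,1\}^2$ with $q_{00}q_{11}\ge q_{10}q_{01}$. Then the likelihood has an FPRAS on accessible instances.*

Appendix A proves Lemma 1 and Proposition 1. Appendices B and C prove Theorem 1, and Appendix D proves Theorem 2.

## 4 CONSEQUENCES FOR PRIOR DESIGN

### 4.1 Explicit thresholds

**Corollary 1.** *A one-channel law is dually Lorentzian exactly when it is log-concave without internal zeros. A positive law on $\{0,1\}^2$ is dually Lorentzian exactly when*
$$\frac{q_{00}q_{11}}{q_{10}q_{01}}\le2.$$

*Proof.* For $r=1$, the support condition requires an interval, and the matrix condition is $q(d-1)^2\ge q(d)q(d-2)$.

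For the second claim, the support is a box. If $d_a\ge2$, the quadratic form $Q_d$ vanishes on the hyperplane $u_a=0$, so it has at most one positive eigenvalue. If $d_a=0$, it reduces to the one-channel case. Only $d=(1,1)$ remains. That matrix has an indefinite $2\times2$ principal block and determinant $q_{00}(2q_{10}q_{01}-q_{00}q_{11})$. It has at most one positive eigenvalue exactly when this determinant is nonnegative. □

For example, let an order possibly produce a shipment and possibly an invoice. Zero-shot forecasting tolerates positive dependence between them up to odds ratio two. Beyond that value it is NP-hard, although Theorem 2(b) gives an efficient oracle.

### 4.2 Unknown graphs and mechanisms

The Bernoulli, Poisson and single-successor creation rules of EventSS are all log-concave. Theorem 1(a) therefore covers them with unbounded pending capacity, including individual cancellation and gates that read the observed history. Geometric counts, uniform counts and the dependent consequences above can be added in any combination. The structure can also be unknown.

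**Corollary 2.** *Partition the marks into groups. For each group $g$, suppose the prior independently chooses a mechanism $c$ from a polynomially long list, with probability $P_g(c)$. Each mechanism consists of accessible sources and dually Lorentzian batches that emit only marks in $g$ and may depend on the whole history. Then the Bayes next-event density has an FPRAS. On every history, the Bayes predictor's cumulative log loss exceeds that of any world $(c_g)$ by at most $\sum_g\log(1/P_g(c_g))$.*

*Proof.* Lemma 1 factors each world's likelihood as $\prod_gL_{g,c_g}$. The marginal likelihood is therefore $\prod_g\sum_cP_g(c)L_{g,c}$. Apply Theorem 1(a) to each $L_{g,c}$. Keeping one term from each sum gives the loss bound. □

For $K$ marks, fixed maximum in-degree $\Delta$ and $C$ mechanisms per parent set, this averages exponentially many worlds in polynomial time. With uniform priors, the excess loss is at most $K(\Delta\log(K+1)+\log C)$.

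### 4.3 Scope and limitations

The lower bounds concern worst-case histories and do not establish hardness on typical simulator output. The algorithm has a high polynomial degree. Shared pending capacities and deterministic delays lie outside Definition 1, and Corollary 2 does not cover arbitrary coupled priors. For known worlds, Theorem 2 leaves the classification of superexponential tails incomplete.

## 5 CONCLUSION

With unknown source rates, and unless $\mathrm{NP}=\mathrm{RP}$, an accessible creation law permits efficient Bayesian forecasting exactly when it is dually Lorentzian. The criterion includes Hawkes excitation, one-to-one responses and log-concave counts, and it quantifies how much dependence between consequences is allowed. Prior designers can test it directly on the probabilities of a proposed mechanism.

## A LIKELIHOODS AND THEIR SIGNATURE

### A.1 Proof of Lemma 1

Condition on the amplitudes and count vectors, and label each event by the source or individual opportunity that emitted it. The labelled density is the product of the event intensities and the exponential of minus the compensator (Daley & Vere-Jones, 2003, Chapter 7).

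An opportunity in channel $i$ has survival factor $1-\beta_i(u)$ at time $u$. It therefore contributes $A_{ij}$ if it emits event $j$, and $1-\beta_i$ if it has not fired. A source emitting $d_i$ events contributes $\theta_i^{d_i}e^{-\theta_i\beta_i}$ times the corresponding entries of $A$.

The $d_i$ events of channel $i$ can be assigned to its opportunities in $N_i!/(N_i-d_i)!$ ways. Averaging over counts and amplitudes gives $\partial^dF(0)\prod_jA_{x_jj}$. □

### A.2 Proof of Proposition 1

We use three facts from Brändén & Huh (2020).

- **(L1)** A homogeneous polynomial of degree $D\ge2$ with nonnegative coefficients is Lorentzian exactly when its support is M-convex and every partial derivative of order $D-2$ has a Hessian with at most one positive eigenvalue. The class is closed under limits (Theorem 2.25).
- **(L2)** Nonnegative linear forms and products of Lorentzian polynomials are Lorentzian. Nonzero Lorentzian polynomials are log-concave on the positive orthant (Theorem 2.30 and Corollary 2.32).
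- **(L3)** Let $T$ be a linear map on polynomials of multidegree at most $k$ that shifts total degree by a constant. If its symbol $\sum_{d\le k}\binom kdT(z^d)u^{k-d}$ is Lorentzian, then $T$ preserves the Lorentzian property (Theorem 3.2).

M$^\natural$-convexity is preserved by direct products and intersection with boxes (Murota, 2003).

For $k\in\mathbb N^r$ and $R\ge2$, put
$$P_{k,R}(u,y)=\sum_{d\le k}q(d)\frac{u^{k-d}}{(k-d)!}\frac{y^{R+|d|}}{(R+|d|)!}.$$
The Hessians in (L1) are the matrices $Q_d$ with $d\le k$, or zero. Thus $q$ is dually Lorentzian exactly when all $P_{k,R}$ are Lorentzian.

*From Definition 2 to log-concavity.* Take $k=(\ell,\dots,\ell)$. On polynomials multiaffine in $x$, define
$$T(z^dx^U)=d!\,q(d)\,x^U\frac{y^{R+|d|}}{(R+|d|)!}.$$
Its symbol is $k!\,P_{k,R}(u,y)\prod_j(x_j+u'_j)$, which is Lorentzian. Hence $T\prod_j(x_j+v_j\cdot z)$ is zero or log-concave. Set $y=R$, divide by $R^R/R!$, and let $R\to\infty$. The limit is $\Psi$.

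*Converse.* If $\psi$ is positive and log-concave near a point, its bordered Hessian
$$\begin{pmatrix}\psi&\nabla\psi^{\mathsf T}\\ \nabla\psi&\nabla^2\psi\end{pmatrix}$$
has one positive eigenvalue, because the Schur complement is negative semidefinite. The bordered Hessian at zero of $\psi_k(u)=\sum_{d\le k}q(d)u^{k-d}/(k-d)!$ is $Q_k$.

For $\eta>0$, put $D_i=\eta+\partial_i+\eta\sum_c\partial_c$ and $q^\eta(d)=D^dG(0)/d!$. The support of $q^\eta$ is $\{d:|d|\ge d_0\}$, where $d_0$ is the least total count in the support of $q$. This set is M$^\natural$-convex. Moreover,
$$\psi_k^\eta(u)=\frac1{k!}\prod_i(u_i+D_i)^{k_i}G(0)$$
is a multiple of a polynomial (2) evaluated at arguments $u_i+\eta$. It is zero or log-concave near $u=0$. Thus $q^\eta$ is dually Lorentzian. Letting $\eta\to0$ in its polynomials $P_{k,R}$ proves the same for $q$.

*Products.* For a product array, $\psi_k$ is a product of zero or log-concave polynomials. Letting $u\downarrow0$ in its bordered Hessian gives the matrix condition. Its support is a product of M$^\natural$-convex sets. □

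### A.3 The signature property

**Lemma 2.** *If all creation laws are dually Lorentzian, then $W$ has the following property.*

**(S)** *For any nonnegative vectors $v_1,\dots,v_{m+2}$, the matrix $J$ with zero diagonal and entries $J_{jk}=W(v_l:l\ne j,k)$ has at most one positive eigenvalue.*

*Proof.* Write $F(z)=F_0(\sigma+z)$, where $\sigma_i=1-\beta_i$ on channels and $\sigma_i=0$ on sources. The source factors have log-concave coefficients. By Proposition 1, the coefficient array of $F_0$ is dually Lorentzian.

Apply (2) to the given vectors and $R$ copies of $\sigma/R$, setting the last $R$ variables to one. A log-concave function has a Hessian with at most one positive eigenvalue. By continuity, this also holds when the first $m+2$ variables are zero. There the diagonal vanishes, and the other entries are
$$(1+\partial_\sigma/R)^R\prod_{l\ne j,k}\partial_{v_l}F_0(0).$$
They converge to $J_{jk}$ by monotone convergence. □

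## B THE POLYNOMIAL-TIME FORECASTER

Assume $m\ge2$ and $W\not\equiv0$, since the other cases can be computed directly. Put $n=|I|$.

### B.1 A transport inequality

In this subsection, assume $W(x)>0$ for all $x$. We record two consequences of (S).

First, if $J$ is as in (S), its $k$th row is nonzero and $(Ju)_k=0$, then
$$u^{\mathsf T}Ju\le0.\tag{3}$$
Otherwise $J$ is negative semidefinite on the $J$-orthogonal complement of $u$. The vector $e_k$ lies in that complement and is isotropic. It is therefore orthogonal to the complement as well as to $u$, contradicting $Je_k\ne0$.

Second, fix all but two arguments of $W$ at nonzero nonnegative vectors, and call the resulting bilinear form $W_2$. For nonzero nonnegative $a,b,c$,
$$W_2(b,b)W_2(a,c)\le4W_2(a,b)W_2(b,c).\tag{4}$$
To see this, take the block of $J$ for $b,b,a,c$ and restrict to vectors whose first two coordinates agree. The resulting $3\times3$ matrix has exactly one positive eigenvalue. Its determinant, $2W_2(b,b)[4W_2(a,b)W_2(b,c)-W_2(b,b)W_2(a,c)]$, is therefore nonnegative.

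Now let $v_0,\dots,v_m$ be probability vectors on $I$. For $x=(x_0,\dots,x_m)$ in the product of their supports, put
$$\omega_k(x)=W(x_{-k})\prod_{l\ne k}v_l(x_l),\qquad B_k=W(v_{-k}).$$
Fix $a\ne b$ and set $h=e_a/B_a-e_b/B_b$. For $k\notin\{a,b\}$, let $W_{ab}^k$ be the value of $W$ with $v_a,v_b$ omitted and $v_k$ repeated.

**Lemma 3 (Transport).** *There are functions $\Phi_k(x)$ satisfying*
$$\sum_k\Phi_k(x)=0,\qquad \sum_{x_k}\Phi_k(x)=h_k\omega_k(x),\tag{5}$$
*whose energies $R_k=\sum_x\Phi_k(x)^2/\omega_k(x)$ obey*
$$R_k\le\frac1{B_k}\quad(k\in\{a,b\}),\qquad R_k\le\frac{W_{ab}^k}{B_aB_b}\quad(k\notin\{a,b\}).$$

*Proof.* Draw independent $X_l\sim v_l$, and put $B_j^k=\mathbb E[W(X_{-j})\mid X_0,\dots,X_k]$. Define $Y_k=Y_k(X_0,\dots,X_k)$ successively by
$$\sum_{j\le k}Y_jB_j^k+\sum_{j>k}h_jB_j^k=0.\tag{6}$$
This equation holds for $k=-1$ by the choice of $h$. Since $B_k^k=B_k^{k-1}>0$, averaging over $X_k$ and comparing successive equations gives
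$$\mathbb E[Y_k\mid X_{<k}]=h_k.\tag{7}$$
Set $\Phi_k=v_k(x_k)Y_k\omega_k$. Equation (6) at $k=m$ and equation (7) give (5).

Fix $k$, abbreviate $Y_k(X_{<k},y)$ to $Y_k(y)$, and put $C(y,y')=\mathbb E[Y_k(y)Y_k(y')B_k^k]$. Then
$$R_k=\sum_yv_k(y)^2C(y,y),\qquad \sum_{y,y'}v_k(y)v_k(y')C(y,y')=h_k^2B_k.\tag{8}$$
Let $J$ be the matrix in (S) for the list
$$e_{X_0},\dots,e_{X_{k-1}},e_y,e_{y'},v_{k+1},\dots,v_m.$$
Let $z=(Y_0,\dots,Y_{k-1},0,0,h_{k+1},\dots,h_m)$, and obtain $u$ by replacing the two displayed zeros with $Y_k(y),Y_k(y')$. By (6), $Ju$ vanishes at those two positions. Equation (3) therefore gives
$$z^{\mathsf T}Jz=u^{\mathsf T}Ju+2Y_k(y)Y_k(y')B_k^k\le2Y_k(y)Y_k(y')B_k^k.$$

For $j<l$, both different from $k$, the entry $J_{jl}$ depends on neither $X_j$ nor $X_l$, and $z_j$ does not depend on $X_l$. Integrating first over $X_l$ and then over $X_j$ gives $\mathbb E[z_jz_lJ_{jl}]=h_jh_l\mathbb EJ_{jl}$.

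Consequently $C(y,y')\ge0$ when $k\in\{a,b\}$. Otherwise $C(y,y')\ge-\mathbb EJ_{ab}/(B_aB_b)$, and the average of $\mathbb EJ_{ab}$ over independent $y,y'\sim v_k$ is $W_{ab}^k$. Applying these bounds to the off-diagonal terms of (8) proves the lemma. □

For functions $f_k(x_{-k})$, let $\bar f_k$ be their means under $\omega_k/B_k$. By (5), $\bar f_a-\bar f_b=\sum_{x,k}\Phi_k(x)(f_k-g(x))$ for any function $g$. For positive constants $c_k$, Cauchy–Schwarz yields
$$(\bar f_a-\bar f_b)^2\le\Big(\sum_k\frac{R_k}{c_k}\Big)\sum_x\min_{g\in\mathbb R}\sum_kc_k\omega_k(x)(f_k-g)^2.\tag{9}$$

### B.2 A chain on attributions and defects

Let $\mu_1,\dots,\mu_m$ be strictly positive columns and $Z=W(\mu_1,\dots,\mu_m)$. Let $Z\rho_{ks}$ be the value obtained by replacing $\mu_k$ with $\mu_s$. Call weights $w_{ks}$ *good* if $1/2\le w_{ks}\rho_{ks}\le2$. Fix good weights and $\vartheta\in(0,1]$.

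**States.** An attribution has weight $\lambda(x)=W(x)\prod_l\mu_l(x_l)$. For $k\ne s$, a *defect of class $(k,s)$* is a tuple indexed by $\{0,\dots,m\}\setminus\{k\}$, with weight
$$\lambda=\vartheta w_{ks}W(x_{-k})\mu_s(x_0)\prod_{l\ne0,k}\mu_l(x_l).$$
Each class has mass between $\vartheta Z/2$ and $2\vartheta Z$. The total mass $\Lambda$ is at most $2m^2Z$. Put $\pi=\lambda/\Lambda$.

**Moves.** A *top* is a pair $(s,x)$ with $1\le s\le m$ and $x\in I^{\{0,\dots,m\}}$. It has $m+1$ faces. Face $0$ is the attribution $(x_1,\dots,x_m)$. Face $s$ is that attribution with $x_s$ replaced by $x_0$. Any other face $k$ is the defect $x_{-k}$ of class $(k,s)$.

A state occurs as a face at most $2mn$ times. Choose each occurrence with probability $1/(2mn)$, staying put with the remaining probability. Propose a uniform face of the same top, and accept with probability $\frac12\min(1,\lambda_{\rm new}/\lambda_{\rm old})$. This defines a lazy chain $P$ reversible for $\pi$. Write $\mathcal D(f)=\langle f,f-Pf\rangle_\pi$.

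Let $\Pi f$ agree with $f$ on attributions and equal its class mean on each defect class.

**Lemma 4.** $\operatorname{Var}_\pi(\Pi f)\le144\,m^5n\,\vartheta^{-1}\mathcal D(f)$.

*Proof.* Rescaling columns and adjusting $w$ leaves $\pi$ unchanged, so take the columns to be probability vectors. We may also assume $W>0$. Indeed, replace each argument $v$ by $v+\eta(\sum_iv_i)\mathbf1$, which preserves (S), keep $w_{ks}\rho_{ks}$ fixed, and let $\eta\to0$ at the end.

Writing $\lambda_k,f_k$ for the values on a top's faces, define
$$\mathcal E=\sum_{\rm tops}\min_g\sum_k\lambda_k(f_k-g)^2.$$
Taking $g$ to be the value at the heaviest face shows that
$$\mathcal E\le4mn(m+1)\Lambda\mathcal D(f)\le6m^2n\Lambda\mathcal D(f).\tag{10}$$
Equation (4) gives $\rho_{jk}\rho_{ks}\le4\rho_{js}$. In particular, the product of the ratios around a cycle of length $L$ is at most $4^{L-1}$.

*Class means.* Let $\bar f$ be the mean over attributions and $\bar f_{js}$ the mean over class $(j,s)$. Apply (9) to $(\mu_s,\mu_1,\dots,\mu_m)$ with $a=0$ and $b=j$. Take $c_0=c_s=1$ and $c_k=\vartheta w_{ks}$ otherwise. For $k\notin\{0,j\}$,
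$$\frac{R_k}{c_k}\le\frac{2\rho_{jk}\rho_{ks}}{\vartheta Z\rho_{js}}\le\frac8{\vartheta Z}.$$
The last bound also holds for $k=0,j$. Hence
$$Z(\bar f_{js}-\bar f)^2\le8(m+1)\mathcal E/\vartheta.\tag{11}$$

*Variance over attributions.* We reveal an attribution along a decision tree. At a partial assignment $\sigma$, define $\rho^\sigma$ by replacing assigned columns with the corresponding basis vectors. Some free column $s$ satisfies
$$\rho^\sigma_{sk}\rho_{ks}\le16\quad\text{for every free }k.$$
Otherwise, following violations produces a cycle that contradicts the cycle bounds for $\rho^\sigma$ and $\rho$. Reveal this column next.

Let $Z^\sigma$ be the mass of attributions extending $\sigma$. Among them, let those with $x_s=y$ have mass $Z_y$ and mean $\bar f_y$. For $y\ne y'$, apply (9) with $v_0=e_{y'}$, $v_s=e_y$, basis vectors at assigned columns, and $\mu_l$ elsewhere. Take $\{a,b\}=\{0,s\}$.

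At assigned positions, (5) forces $\Phi_k=0$, so those faces can be omitted. With $p=\prod_{l\text{ assigned}}\mu_l(\sigma_l)$, the other face weights are $c_k\omega_k$, where
$$c_0=p\mu_s(y),\quad c_s=p\mu_s(y'),\quad c_k=\vartheta w_{ks}\,p\,\mu_s(y)\mu_s(y').$$
Since $c_0B_0=Z_y$, $c_sB_s=Z_{y'}$ and $pW_{0s}^k=\rho^\sigma_{sk}Z^\sigma$, we obtain
$$\sum_k\frac{R_k}{c_k}\le\frac1{Z_y}+\frac1{Z_{y'}}+\sum_{k\text{ free},\,k\ne s}\frac{2\rho^\sigma_{sk}\rho_{ks}Z^\sigma}{\vartheta Z_yZ_{y'}}\le\frac{32mZ^\sigma}{\vartheta Z_yZ_{y'}}.$$

Multiply (9) by $Z_yZ_{y'}/Z^\sigma$ and sum over nodes and unordered pairs. Each top $(s,x)$ is used at most once, because the path of $(x_1,\dots,x_m)$ reveals column $s$ at one node. The law of total variance gives
$$\sum_{x\in I^m}\lambda(x)(f(x)-\bar f)^2\le32m\mathcal E/\vartheta.\tag{12}$$
Adding (11) over classes, weighted by their masses, gives $\Lambda\operatorname{Var}_\pi(\Pi f)\le24m^3\mathcal E/\vartheta$. Now use (10). □

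Suppose the chain starts with density $\phi$ relative to $\pi$. Since $(1-u)u^{2T}\le1/T$ on $[0,1]$, we have $\mathcal D(P^T\phi)\le\|\phi\|_\infty/T$. Report the final state if it is an attribution, and only its class otherwise. By Lemma 4, the report's $\chi^2$ divergence from its stationary law is at most
$$144\,m^5n\,\|\phi\|_\infty/(\vartheta T).\tag{13}$$

### B.3 Proof of Theorem 1(a)

**Schedule.** Scale $A$ so that its entries are at most one. At stage $h$, use columns with entries
$$A^{(h)}_{ij}=\max\{A_{ij},(1-1/(4m))^h\}.$$
Let $Z_h$ be their total attribution weight and $\nu_h$ the attribution law. Between consecutive stages, each product of $m$ entries changes by a factor in $[3/4,1]$. Thus $\nu_{h-1}\le\frac43\nu_h$, and each $\rho_{ks}$ changes by a factor in $[3/4,4/3]$.

At stage zero all ratios equal one, and $Z_0=m!\sum_{|d|=m}[z^d]F(z)$. Dynamic programming over the factors of (1) computes $Z_0$ and samples $d$. A uniform ordering of the resulting multiset samples $\nu_0$.

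**Sampling.** Suppose good weights are stored through stage $h$. Starting from a fresh draw from $\nu_0$, run the successive chains with $\vartheta=\zeta/(2m^2)$. Defects then have stationary probability at most $\zeta$. The previous attribution law has density at most $3m^2$ relative to the next stationary law.

By (13), polynomially many steps in $m,n,1/\zeta$ add at most $2\zeta$ total variation error per stage, counting termination at a defect as failure. Fresh runs therefore give independent samples of $\nu_h$ to any inverse-polynomial accuracy.

**Updating weights.** From these samples, run the stage-$h$ chain with $\vartheta=1$. Each defect class, and the set of attributions, has stationary probability at least $1/(4m^2)$. The ratio of the two probabilities is $w_{ks}\rho_{ks}$. Hence polynomially many reports estimate every $\rho_{ks}$ within a factor $1.1$. The reciprocals are good weights for stage $h+1$.

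**Counting.** The ratio $Z_{h+1}/Z_h$ is the $\nu_h$-mean of an explicit variable in $[3/4,1]$. For a schedule of $h_*$ stages, estimate each ratio to relative error $\varepsilon/(10h_*)$ and multiply by $Z_0$. If $Z$ is the target, then
$$0\le Z_{h_*}-Z\le(1-1/(4m))^{h_*}Z_0.$$
Accessibility bounds $Z_0$ above, and a nonzero $Z$ below, by exponentials of a polynomial. A polynomial $h_*$ therefore makes this difference negligible, both for counting and for sampling. It also detects $Z=0$ by thresholding.

Hoeffding's inequality and a union bound give overall success probability at least $3/4$. Medians of independent repetitions give confidence $1-\delta$. For sampling, take enough reports to make the probability of bad weights at most $\varepsilon/4$. Polynomially many bits of precision make all numerical errors negligible. Lemma 1 gives the forecasting claims. □

## C HARDNESS OUTSIDE THE CLASS

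We prove Theorem 1(b) by reduction from maximum cut.

**A convex likelihood factor.** By Proposition 1, some nonzero $\Psi$ in (2) is not log-concave. By continuity, we can choose its vectors $v_j$ and two positive vectors $\alpha,\alpha'$ to be rational, with
$$\psi(t)=\Psi(t\alpha+(1-t)\alpha'),\qquad(\log\psi)''>0\text{ on }[0,1].$$
Scaling all these vectors together, assume $\sum_jv_j\le\mathbf1$.

Call the marks *trigger* and *response*. Each trigger opens one batch of responses. Channel $i$ has delay density $(v_j)_i$ on $(j-1,j)$ for $j\le\ell$, and its remaining mass is uniform on $(\ell,\ell+1)$.

A *cell* is an interval of length $\ell+1$ with a trigger at its start and responses at offsets $j-1/2$, $1\le j\le\ell$. Triggers come from a known source. If the source rates at the responses are $x_1,\dots,x_\ell$, the cell contributes $\Psi(x)$ to the likelihood, apart from source compensators.

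**Encoding a graph.** Take a graph $(V,E)$ with some vertices pinned to values $t_u\in\{0,1\}$. Give each free vertex two unknown amplitudes, written
$$\theta_u=y_ut_u,\qquad\bar\theta_u=y_u(1-t_u).$$
For a pinned vertex, use known sources corresponding to $y_u=1$. For each orientation $(u,w)$ of each edge, create $M$ disjoint cells with source-rate vector
$$\tfrac12(\theta_u+\bar\theta_w)\alpha+\tfrac12(\bar\theta_u+\theta_w)\alpha'.$$

The product $\mathcal C$ of the cell factors is a polynomial in the amplitudes with nonnegative coefficients and degree at most $D=2\ell M|E|$. At $y\equiv1$, it equals $\psi(1/2)^{2M|E|}e^{MU(t)}$, where
$$U(t)=\sum_{uw\in E}\varphi(t_u-t_w),\qquad\varphi(z)=\log\frac{\psi((1+z)/2)\,\psi((1-z)/2)}{\psi(1/2)^2}.$$
The function $\varphi$ is even and convex, with $\varphi(0)=0$ and $\gamma=\varphi(1)>0$. Hence $\varphi(z)\le\gamma|z|$, and
$$U(t)\le\gamma\int_0^1\operatorname{cut}(\{u:t_u>c\})\,dc,\tag{14}$$
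with equality at Boolean $t$.

**Fixing the scales.** For each free vertex, append a unit interval with rate $\theta_u+\bar\theta_u$ and $R-2$ responses. Then append an event-free interval that brings the total exposure $\beta_i$ of each unknown source to $R-1$. A polynomially large $R\ge D^2$ permits this.

Before multiplication by $\mathcal C$, the resulting measure is proportional to $\prod_uy_u^{R-1}e^{-Ry_u}\,dy_u\,dt_u$. Under it, every monomial in $y$ of degree at most $D$ has mean in $[1,e^{D^2/(2R)}]\subset[1,2]$. Thus the posterior density of $t$ is proportional to $e^{MU(t)}$ times a function with values in $[1,2]$. The posterior of each $y_u$ is a mixture of gamma laws with rate $R$ and shapes between $R$ and $R+D$, so it concentrates at one as $R$ grows.

**Concentration.** Let $\mathrm{opt}$ be the largest cut respecting the pins, and fix a free vertex $a$. Suppose all such optimal cuts give it the same value $b$. Equation (14) implies
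$$U(t)\le\gamma(\mathrm{opt}-|t_a-b|).$$
Fix $\eta>0$. Since $\varphi$ is Lipschitz, an optimal Boolean vector lies in a cube of side $\zeta=\Omega(\eta/|E|)$ on which $U\ge\gamma(\mathrm{opt}-\eta/2)$. Therefore
$$\Pr(|t_a-b|>\eta\mid H)\le2\zeta^{-|V|}e^{-M\gamma\eta/2}\le\eta$$
for a polynomially large $M$.

**Reading the forecast.** At the forecast origin, every batch has expired. Afterwards, let $\theta_a$ emit responses and $\bar\theta_a$ emit triggers, both with unit shape, and turn off the other sources. The next event is a response with probability $\mathbb E[t_a\mid H]$, which is within $2\eta$ of $b$.

For timing, instead activate only $\theta_a$ during the next time unit, with shape $\eta^{-1/2}$, chosen rational. An event occurs then with probability $\mathbb E[1-e^{-y_at_a/\sqrt\eta}\mid H]$. This is arbitrarily close to $b$ for small $\eta$ and large $R$.

Thresholding either estimate at $1/2$ thus recovers $b$. If optimal cuts allow both values, either answer is valid. Pin $a$ to the answer and repeat. After $|V|$ queries we obtain a maximum cut. □

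## D KNOWN WORLDS

### D.1 Proof of Theorem 2(a)

Let $p$ be the law of $|N|$ and $d_0$ the least point of its support. A batch whose channels share a firing density behaves as a one-channel batch with law $p$.

Fix a small $\delta>0$. Choose a rational $\xi$ slightly above $\limsup p(d)^{1/d}$, so that $p(d)\le C\xi^d$ for all $d$, and $p(R)\ge\xi^Re^{-\delta^2R}$ for infinitely many $R$. Fix a sufficiently large such $R$ and put $M=\lfloor\delta R\rfloor$. These parameters do not depend on the graph. Constants in $O(\cdot)$ below depend only on $q$.

**Construction.** Build the cells of Appendix C for a cubic graph without pins. For each vertex, append $2R$ responses with rate $1+\theta_u+\bar\theta_u$, then $d_0$ responses with rate $\theta_u$, and $d_0$ with rate $\bar\theta_u$.

Replace each unknown source by a batch opened at time zero. Near each observed event, give all its channels the former shape divided by $\xi R$. Choose these neighborhoods short enough to have total firing mass at most one, and place the remaining mass in an event-free interval. End the history with an event from a known source after all batches have expired.

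Up to an explicit factor, the likelihood is the number $L$ obtained from
$$\mathcal C\prod_u(\theta_u\bar\theta_u)^{d_0}(1+\theta_u+\bar\theta_u)^{2R}$$
by replacing the $d$th power of each variable with $g(d)=d!\,p(d)/(\xi R)^d$. The degree of $\mathcal C$ in each pair of variables is at most $D=6\ell M$. Put $\Gamma=\psi(1/2)^{2M|E|}e^{M\gamma\,\mathrm{opt}}$.

**Upper bound.** We have $g(d)\le C\int_0^\infty\theta^dRe^{-R\theta}d\theta$, and (14) gives $\mathcal C\le\Gamma\prod_u\max(1,y_u)^D$. Hence
$$L\le\Gamma\Big[C^2R^2\int_0^\infty y^{2d_0+1}\max(1,y)^D(1+y)^{2R}e^{-Ry}dy\Big]^{|V|}.$$
The maximum of $2\log(1+y)-y+6\ell\delta\log^+y$ is $\log(4/e)+O(\delta^2)$. For large $R$, the bracket is therefore at most $(4/e)^Re^{O(\delta^2R)}$.

**Lower bound.** Take a maximum cut and set the inactive variable of each pair to zero in $\mathcal C$. The remaining coefficients sum to $\Gamma$. Some monomial, with exponents $k_u\le D$, has coefficient at least $\Gamma/(D+1)^{|V|}$.

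From $(1+\theta_u+\bar\theta_u)^{2R}$, select the active variable to the power $R-k_u-d_0$. The active batch then emits $R$ events and the inactive batch emits $d_0$. This contributes
$$\binom{2R}{R-k_u-d_0}g(R)g(d_0)\ge(4/e)^Re^{-O(\delta^2R)}$$
per vertex, by Stirling's formula. Combining the bounds,
$$\log L=\log\Gamma+|V|R\log(4/e)+O(\delta^2R|V|).$$

The history has $O(R|V|)$ events, and its likelihood is the product of their next-event densities. Approximating each within $e^{\delta^2}$ therefore determines $\mathrm{opt}$ within $O(\delta|V|)$. For small $\delta$ this is NP-hard, because maximum cut on cubic graphs is APX-hard (Alimonti & Kann, 2000). □

### D.2 Proof of Theorem 2(b)

Each batch factor in (1) equals $q_{11}[(z_1+c_1)(z_2+c_2)+\Delta]$, where
$$c_1=1-\beta_1+\frac{q_{01}}{q_{11}},\quad c_2=1-\beta_2+\frac{q_{10}}{q_{11}},\quad\Delta=\frac{q_{00}q_{11}-q_{10}q_{01}}{q_{11}^2}\ge0.$$

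Form a graph whose vertices are the events and channels. Join channel $i$ to event $j$ with weight $A_{ij}$, and join the two channels of a batch with weight $\Delta$. An unmatched channel has weight $c_i$, and an unmatched event has its total source rate as weight. By Lemma 1, the likelihood is an explicit multiple of the weighted sum over matchings.

To count matchings with $k$ unmatched vertices, add $k$ vertices, join each to every original vertex with that vertex's unmatched weight, and divide the weighted perfect-matching count by $k!$. Round the weights to rationals and remove them with the standard polynomial-size edge gadgets. OpenAI (2026b) gives an FPRAS for the number of perfect matchings in any finite simple graph. Applying it for each $k$ and summing proves the claim. □
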